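\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\Haar}{\mathrm{Haar}}
\newcommand{\Dset}{\mathcal{D}}
\newcommand{\Sset}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Does Score Separation Need Total-Variation Mixing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Godavarti showed that accumulated random orthogonal transformations suppress
attention to distant tokens: beyond a window that does not depend on context
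length, a transported score exceeds $s$ with probability at most
$2e^{-(d-1)s^2/2}+\varepsilon$. That proof goes through total-variation
convergence to Haar measure, and it reaches Householder reflections by way of
resolution of singularities. We give a short proof that needs neither. If a
key has a high score, then every key in a small cap around it has almost as
high a score, and a spectral gap on the sphere makes this unlikely. The
argument gives the same bound without the original density hypothesis, so it
also covers some finitely supported step laws. For Householder steps the gap
follows from the law of one reflected vector. A separate appendix recovers the
original total-variation results by elementary means.
\end{abstract}

\section{Introduction}
\label{sec:intro}

PaTH Attention \citep{yang2025} encodes position by multiplying
token-dependent Householder transformations between a key and a query.
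\citet{godavarti2026} explained its length extrapolation in a model with
i.i.d.\ orthogonal steps $M_t\in O(d)$. The central result of that paper is its
orthogonal score separation theorem (Theorem~5 there). Under a mixing
hypothesis, the product $P_n=M_1\cdots M_n$ satisfies
\begin{equation}\label{eq:goal}
  \Pr[q^\top P_nk\ge s]\le 2e^{-(d-1)s^2/2}+\varepsilon
\end{equation}
for all unit vectors $q,k$ and all $s\ge0$, once $n$ exceeds a window
logarithmic in $1/\varepsilon$. A gap between near and far scores follows, and
with it a bound on far attention mass.

We ask how much mixing \eqref{eq:goal} requires. The original proof, the only
one we know of, assumes that some convolution power of the step law has an
$L^2$ density. It derives total-variation (TV) convergence in three determinant
cases, couples $P_n$ to a Haar matrix, and applies L\'evy's lemma. Most of its
effort goes into producing the density for Householder steps, which involves
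monomializing an analytic product map.

The density can be dispensed with, because one may smooth the key instead of
the matrix. An orthogonal map never amplifies a perturbation, so moving $k$ by
$1/d$ changes the score by at most $1/d$ on a route of any length. Our proof
has two parts.
\begin{enumerate}
\item \textbf{Two caps (from a spectral gap to small scores).}
  Comparing a small cap around the key with a cap around the query bounds the
  score tail of any random orthogonal matrix by the norm of its averaging
  operator on the sphere. This norm is submultiplicative, which gives
  \eqref{eq:goal}.
\item \textbf{One reflection (the gap for Householder steps).}
  A single random reflection sends any unit vector to a law that dominates a
  fixed multiple of the uniform law. This is already a spectral gap.
\end{enumerate}

Section~\ref{sec:model} fixes notation. Sections~\ref{sec:caps}
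and~\ref{sec:reflection} describe the two parts, Section~\ref{sec:discussion}
covers scope and earlier work, and Section~\ref{sec:conclusion} concludes. The
formal statement and its complete proof are in Appendix~\ref{app:proofs}.

\section{Preliminaries and Route Model}
\label{sec:model}

\subsection{Routes and scores}

Throughout, $d\ge2$, the steps $M_t\in O(d)$ are i.i.d., and
$P_n=M_1\cdots M_n$. The route from source $j$ to query $i>j$ has length $i-j$.
Its transport and its score, for unit vectors $q$ and $k$, are
\[
  P_{j\to i}=(M_j\cdots M_{i-1})^{-1},\qquad S_{j\to i}=q^\top P_{j\to i}k .
\]
Thus $P_{j\to i}$ has the law of $P_{i-j}^{-1}$. The Householder reflection
with unit normal $v$ is $H(v)=I-2vv^\top$.

\subsection{Averaging on the sphere}

Let $\sigma$ be the uniform probability measure on $S^{d-1}$. For a random
$P\in O(d)$ define
\[
  T_Pf(x)=\E f(Px),\qquad
  \theta(P)=\sup\Bigl\{\|T_Pf\|_{L^2(\sigma)}:
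  \|f\|_{L^2(\sigma)}\le1,\ \textstyle\int f\,d\sigma=0\Bigr\}.
\]
The operator $T_P$ is an average of unitary operators that preserve the mean.
Its adjoint is $T_{P^{-1}}$, and $T_{PQ}=T_QT_P$ when $P$ and $Q$ are
independent. Hence, for independent $P$ and $Q$,
\begin{equation}\label{eq:theta}
  \theta(P)\le1,\qquad \theta(P^{-1})=\theta(P),\qquad
  \theta(PQ)\le\theta(P)\,\theta(Q).
\end{equation}

\section{How a Gap on the Sphere Suppresses Far Scores}
\label{sec:caps}

Let $B$ be the cap of radius $1/d$ around $k$, and let $A$ be the cap
$\{x:q^\top x\ge s-1/d\}$. Whenever $q^\top Pk\ge s$, the matrix $P$ carries
all of $B$ into $A$. The function $T_P\one_A$ is therefore at least
$\Pr[q^\top Pk\ge s]$ throughout $B$. It also lies within $\theta(P)$ of the
constant $\sigma(A)$ in $L^2$. These two facts give
\begin{equation}\label{eq:twocaps}
  \Pr[q^\top Pk\ge s]\le\sigma(A)+\frac{\theta(P)}{\sqrt{\sigma(B)}}
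\end{equation}
(Lemma~\ref{lem:caps}). Rescaling the area integral of $A$ bounds the first
term by the Gaussian term in \eqref{eq:goal}. For $P=P_n$ the second term
decays geometrically as soon as $\theta(M_1M_2)<1$. This is the only
hypothesis of Theorem~\ref{thm:main}, and the original hypothesis implies it
(Proposition~\ref{prop:gap}).

\begin{example}[A finite vocabulary]
If each step is a function of a token from a finite vocabulary, then $P_n$ has
finite support and cannot approach Haar measure in total variation. The gap on
the sphere can still hold. For a uniform choice among the six rotations of
$\R^3$ by $\pm\arccos(-3/5)$ about the coordinate axes, \citet{lps1986} proved
that $\theta(M_1)\le\sqrt5/3$. So our hypothesis is strictly weaker than the
original one.
\end{example}

\section{Why One Reflection Is Enough}
\label{sec:reflection}

Reflections form a $(d-1)$-dimensional family in a group of dimension
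$d(d-1)/2$, so a density on the group arises only from long products. The
sphere has dimension $d-1$, and on it one step suffices. For uniform $v$, the
double-angle formula shows that $H(v)x$ has density $\|x-y\|^{2-d}$ at $y$
(Lemma~\ref{lem:reflection}). This is at least $2^{2-d}$. If the law of the
normal dominates $c\sigma$, it follows that $\theta(H(v))\le1-c\,2^{2-d}$. No
smoothness of that law is required.

\section{Discussion and Future Work}
\label{sec:discussion}

\subsection{What is and is not reproved}

Appendix~\ref{app:proofs} proves Theorem~5 and Corollary~1 of
\citet{godavarti2026} for every step law treated by those results, Householder
steps included. The window has the same form and the same geometric rate. Its
prefactor is explicit and does not involve the norm of a density.

Two intermediate results of that paper are no longer needed: TV convergence
(its Theorem~4) and the group-level hypothesis for reflections (its
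Proposition~2). Appendix~\ref{app:group} proves both, so that nothing is lost,
and checks that the score bound also holds with the original window. The
paper's separate results on block-diagonal $\SO(2)$ steps, on value transport
and on the far-mass lower bound are not treated here.

\subsection{Relation to earlier work}

The model, the theorem and the softmax corollary are due to
\citet{godavarti2026}. We keep that paper's arguments for the near-route bound,
the union bound and the softmax step. Our contribution is the shorter way to
the far-route bound and to its Householder case.

The tools are classical. \citet{lps1986} deduced equidistribution in caps from
the norm of an averaging operator on $S^2$. \citet{hrc2002} tested a spectral
gap against the indicator of a small ball in $\mathrm{SU}(d)$, and
\eqref{eq:twocaps} is a one-sided version of that device. The two estimates for
the area of a cap are standard; compare \citet{ball1997}. The density of a
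reflected vector and its lower bound appear in the work of
\citet[Section~2]{burchard2011} on random polarizations. Turning such a lower
bound into a contraction is Doeblin's argument. Sharp TV mixing for random
reflections was obtained by \citet{porod1996}. Appendix~\ref{app:group} uses
Bartlett's triangular decomposition and the subgroup algorithm of
\citet{stewart1980} and \citet{ds1987}.

\subsection{Limitations and future work}

The prefactor $(2d+1)^{d/2}$ in our window comes from the small cap, and we
have not optimized it. As in the original theorem, the steps are independent
of each other and of the query and key. Whether trained models have a useful
gap on the sphere is an empirical question.

\section{Conclusion}
\label{sec:conclusion}

Score separation concerns the motion of a single vector, and a spectral gap on
the sphere is enough to prove it. Replacing the key by a small cap removes the
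need for a density on the group. The Householder case then reduces to a
computation for one reflection.

\appendix

\section{Guide to the Proofs}
\label{app:guide}

Table~\ref{tab:guide} lists the results and their roles.
Appendix~\ref{app:proofs} makes no use of Appendix~\ref{app:group}, and no
proof invokes a result of \citet{godavarti2026}.

\begin{table}[h]
\centering
\small
\caption{The formal results, with their counterparts in \citet{godavarti2026}.}
\label{tab:guide}
\begin{tabular}{llll}
\toprule
Result & Purpose & Uses & Counterpart \\
\midrule
Lemma~\ref{lem:reflection} & law of a reflected vector & --- & --- \\
Proposition~\ref{prop:gap} & gap on the sphere & Lemma~\ref{lem:reflection}
  & replaces Lemmas 1--2, Prop.~2 \\
Lemma~\ref{lem:caps} & tail bound for one matrix & ---
  & replaces Thm.~4, coupling, L\'evy \\
Theorem~\ref{thm:main} & score separation & Lemma~\ref{lem:caps} & Thm.~5 \\
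Corollary~\ref{cor:softmax} & softmax bounds & Theorem~\ref{thm:main} & Cor.~1 \\
\midrule
Proposition~\ref{prop:tv} & TV convergence & --- & Thm.~4 \\
Proposition~\ref{prop:group} & reflections on the group
  & Lemma~\ref{lem:reflection} & Prop.~2 \\
\bottomrule
\end{tabular}
\end{table}

\section{Score-Separation Proofs}
\label{app:proofs}

\subsection{The Gap on the Sphere}

We first record the original hypothesis
\citep[Assumption~2]{godavarti2026} and then the one we use.

\begin{assumption}[Gap and Density on the Group]
\label{ass:group}
Let $(G,m)$ be $(\SO(d),1)$, $(\SO(d),2)$ or $(O(d),1)$ according as
$\det M_t$ is almost surely $+1$, almost surely $-1$, or takes both values.
Put $\mathcal{T}F(g)=\E F(gP_m)$ for $F\in L^2(G)$.
\begin{itemize}
\item[(i)] For some $\rho\in(0,1)$, $\|\mathcal{T}F\|_2\le\rho\|F\|_2$ whenever
$F$ has mean zero.
\item[(ii)] For some $r\ge1$, $P_{mr}$ has a Haar density $h\in L^2(G)$.
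\end{itemize}
\end{assumption}

\begin{assumption}[Gap on the Sphere]
\label{ass:sphere}
For some $\beta\in(0,1)$, $\theta(M_1M_2)\le\beta^2$.
\end{assumption}

\begin{lemma}[Law of a Reflected Vector]
\label{lem:reflection}
If $x\in S^{d-1}$ and $v\sim\sigma$, then $H(v)x$ has density
$y\mapsto\|x-y\|^{2-d}$ with respect to $\sigma$.
\end{lemma}

\begin{proof}
Since $H(-v)=H(v)$, we may write $v=x\cos\varphi+z\sin\varphi$ with
$\varphi\in[0,\pi/2]$ and with $z$ an independent uniform unit vector in
$x^\perp$. Then $-H(v)x=x\cos2\varphi+z\sin2\varphi$. The polar angle $\psi$ of
a uniform point has density $\kappa\sin^{d-2}\psi$ on $[0,\pi]$, for a constant
$\kappa$. So $\varphi$ has density $2\kappa\sin^{d-2}\varphi$, and
$\psi=2\varphi$ has density $\kappa\sin^{d-2}(\psi/2)$. Its ratio to
$\kappa\sin^{d-2}\psi$ is $(2\cos\varphi)^{2-d}=\|x-H(v)x\|^{2-d}$.
\end{proof}

\begin{proposition}[Two Sources of a Gap]
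\label{prop:gap}
Assumption~\ref{ass:sphere} holds in each of the following cases.
\begin{itemize}
\item[(a)] Assumption~\ref{ass:group}(i) holds. One may take
$\beta=\rho^{1/m}$.
\item[(b)] $M_t=H(v_t)$, where $v_t$ has law $\nu\ge c\sigma$ for some $c>0$.
Here $\theta(M_1)\le1-c\,2^{2-d}$.
\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Part (a).}
For Haar-distributed $g\in G$ the vector $g^{-1}e_1$ is uniform. Hence
$F(g)=f(g^{-1}e_1)$ has the same mean and norm as $f$. Also
$\mathcal{T}F(g)=(T_{P_m^{-1}}f)(g^{-1}e_1)$. Thus
$\theta(P_m^{-1})\le\rho$, and \eqref{eq:theta} gives the claim.

\textbf{Part (b).}
Put $a=c\,2^{2-d}$. By Lemma~\ref{lem:reflection}, the law of $M_1x$ minus
$a\sigma$ is a nonnegative measure of mass $1-a$. For mean-zero $f$,
Cauchy--Schwarz for this measure gives
\[
  \bigl(\E f(M_1x)\bigr)^2\le(1-a)\bigl(\E[f(M_1x)^2]-a\|f\|_2^2\bigr).
\]
Integrating over $x$ yields $\|T_{M_1}f\|_2^2\le(1-a)^2\|f\|_2^2$. Now apply
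\eqref{eq:theta}.
\end{proof}

\subsection{Score Separation}

\begin{lemma}[Two-Cap Bound]
\label{lem:caps}
For every random $P\in O(d)$, all unit vectors $q,k$, and all $s\ge0$,
\[
  \Pr[q^\top Pk\ge s]\le\frac e2\,e^{-(d-1)s^2/2}+(2d+1)^{d/2}\,\theta(P).
\]
\end{lemma}

\begin{proof}
Call the left side $p$. If $s>1$ then $p=0$, and if $s<1/d$ the first term on
the right is at least $e^{7/8}/2>1$. So let $1/d\le s\le1$ and set
\[
  A=\{x\in S^{d-1}:q^\top x\ge s-1/d\},\qquad
  B=\{x\in S^{d-1}:\|x-k\|\le1/d\}.
\]
If $q^\top Pk\ge s$ and $x\in B$, then $Px\in A$. Hence $T_P\one_A\ge p$ on
$B$, and
\[
  \bigl(p-\sigma(A)\bigr)\sqrt{\sigma(B)}
  \le\bigl\|T_P\bigl(\one_A-\sigma(A)\bigr)\bigr\|_2\le\theta(P).
\]
This is \eqref{eq:twocaps}. It remains to measure the caps.

For $0\le t<1$, the cap $\{q^\top x\ge t\}$ is a graph over the ball of radius
$R=\sqrt{1-t^2}$ in $q^\perp$. Its area is
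\[
  \int_{\|y\|\le R}\frac{dy}{\sqrt{1-\|y\|^2}}
  =R^{d-1}\int_{\|z\|\le1}\frac{dz}{\sqrt{1-R^2\|z\|^2}} .
\]
The last integral is largest at $R=1$, where it is the area of a hemisphere.
Therefore
\begin{equation}\label{eq:cap}
  \sigma\{x:q^\top x\ge t\}\le\tfrac12(1-t^2)^{(d-1)/2}
  \le\tfrac12e^{-(d-1)t^2/2}.
\end{equation}
For $t=s-1/d$ we have $t^2\ge s^2-2/d$, so
$\sigma(A)\le\frac e2e^{-(d-1)s^2/2}$.

Finally, take a maximal $1/d$-separated subset of the sphere. The open balls
of radius $1/(2d)$ around its points are disjoint and lie in a ball of radius
$1+1/(2d)$, so it has at most $(2d+1)^d$ points. The copies of $B$ centered at
these points cover the sphere, so $\sigma(B)\ge(2d+1)^{-d}$.
\end{proof}

\begin{theorem}[Score Separation from a Gap on the Sphere]
\label{thm:main}
Suppose Assumption~\ref{ass:sphere} holds, as it does under
Assumption~\ref{ass:group} and for the Householder steps of
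Proposition~\ref{prop:gap}(b). For $\varepsilon\in(0,1)$ put
\[
  C=\frac{(2d+1)^{d/2}}{\beta},\qquad
  w_\varepsilon=\left\lceil\frac{\log(C/\varepsilon)}{\log(1/\beta)}\right\rceil .
\]
Let $q,k$ be unit vectors and let $s\ge0$.
\begin{itemize}
\item[\textbf{(a)}] \textbf{Near route.}
If $\|P_{j\to i}-I\|_\op\le\gamma$, then $S_{j\to i}\ge q^\top k-\gamma$.
\item[\textbf{(b)}] \textbf{Far route.}
If $n\ge w_\varepsilon$ and $P$ is $P_n$ or the transport of a route of
length~$n$, then
\[
  \Pr[q^\top Pk\ge s]\le2e^{-(d-1)s^2/2}+\varepsilon .
\]
\item[\textbf{(c)}] \textbf{Many far routes.}
For any $N$ routes of length at least $w_\varepsilon$,
\[
  \Pr\Bigl[\max_jS_{j\to i}\ge s\Bigr]\le2Ne^{-(d-1)s^2/2}+N\varepsilon .
\]
\end{itemize}
If $q,k$ are measurable with respect to a sigma-field independent of each
transport involved, the bounds hold conditionally on that sigma-field.
\end{theorem}

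\begin{proof}
Part (a) holds because $|q^\top(P_{j\to i}-I)k|\le\gamma$. For (b), group the
steps in pairs. By \eqref{eq:theta},
$\theta(P)=\theta(P_n)\le\beta^{2\lfloor n/2\rfloor}\le\beta^{n-1}$, so the last
term in Lemma~\ref{lem:caps} is at most $C\beta^n\le\varepsilon$. Part (c) is a
union bound. Conditioning as described fixes $q,k$ and leaves the law of each
transport unchanged.
\end{proof}

\subsection{Softmax Bounds}

\begin{corollary}[Far Mass and Far Weights]
\label{cor:softmax}
In the setting of Theorem~\ref{thm:main}, let $\Sset$ consist of $K\ge1$ routes
with $\|P_{j\to i}-I\|_\op\le\gamma$, and let $\Dset$ consist of
$N\le N_{\max}$ routes of length at least $w_\varepsilon$. Let $\alpha_j$ be the
softmax weights on $\Sset\cup\Dset$ with logits $\lambda S_{j\to i}$, where
$\lambda>0$. Suppose that $\Delta=q^\top k-\gamma-s>0$ and that, for some
$\rho_\star\in(0,1)$ and $a_\star>0$,
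\[
  e^{\lambda\Delta}\ge\max\left\{
  \frac{N_{\max}(1-\rho_\star)}{K\rho_\star},\
  \frac{\sqrt{N_{\max}}}{Ka_\star}\right\}.
\]
Then, outside an event of probability at most
$2Ne^{-(d-1)s^2/2}+N\varepsilon$, the near scores are at least
$q^\top k-\gamma$, the far scores are at most $s$, and
\[
  \rho_\Dset:=\sum_{j\in\Dset}\alpha_j\le\rho_\star,\qquad
  \Bigl(\sum_{j\in\Dset}\alpha_j^2\Bigr)^{1/2}\le a_\star .
\]
\end{corollary}

\begin{proof}
The score bounds are parts (a) and (c) of the theorem. When they hold, each far
weight is at most $e^{-\lambda\Delta}$ times the average near weight
$(1-\rho_\Dset)/K$. Summing gives
$\rho_\Dset/(1-\rho_\Dset)\le Ne^{-\lambda\Delta}/K\le\rho_\star/(1-\rho_\star)$.
Summing squares gives
$\sum_{j\in\Dset}\alpha_j^2\le Ne^{-2\lambda\Delta}/K^2\le a_\star^2$.
\end{proof}

\begin{remark}[A polynomial window for reflections]
For $d\ge3$, a classical formula states that the kernel $\|x-y\|^{2-d}$,
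integrated against $\sigma$, multiplies spherical harmonics of degree $\ell$ by
$(d-2)/(2\ell+d-2)$; see, for example, \citet[Section~7.2]{dallariva2025}. By
Lemma~\ref{lem:reflection}, a uniform reflection thus has $\theta=1-2/d$, which
is also true for $d=2$. Splitting $c\sigma$ off $\nu$ improves
Proposition~\ref{prop:gap}(b) to $\theta(M_1)\le1-2c/d$. The window is then
$O\bigl(c^{-1}d\,(d\log d+\log(1/\varepsilon))\bigr)$. This refinement is not
used elsewhere.
\end{remark}

\section{Additional Results on the Group}
\label{app:group}

\subsection{Total-Variation Convergence}

The next proof is the usual $L^2$ argument, as in \citet{godavarti2026}. We
include it to compare the two windows.

\begin{proposition}[Convergence to Haar Measure]
\label{prop:tv}
Under Assumption~\ref{ass:group}, let $\Haar_n$ be normalized Haar measure on
$G$ if $m$ divides $n$, and on the determinant-$(-1)$ component of $O(d)$
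otherwise. With $\beta=\rho^{1/m}$ and $C'=\|h\|_2\,\rho^{-r-1}$,
\[
  d_{\mathrm{TV}}(\mathrm{law}(P_n),\Haar_n)\le C'\beta^n\qquad(n\ge0).
\]
\end{proposition}

\begin{proof}
For a Borel set $E\subseteq G$ and $\ell\ge r$,
\[
  \bigl|\Pr[P_{m\ell}\in E]-\Haar(E)\bigr|
  =\bigl|\bigl\langle h,\mathcal{T}^{\ell-r}(\one_E-\Haar(E))\bigr\rangle\bigr|
  \le\|h\|_2\,\rho^{\ell-r}.
\]
The bound is trivial for $\ell<r$, since $\|h\|_2\ge1$. If $m=2$, one more
independent step carries $\Haar_{2\ell}$ to $\Haar_{2\ell+1}$ and does not
increase the distance. Take $\ell=\lfloor n/m\rfloor\ge n/m-1$.
\end{proof}

\begin{remark}[The original window]
The original window is given by the formula for $w_\varepsilon$, using
unspecified constants for which the TV bound holds. The pair
$(\max\{C,C'\},\beta)$ is such a choice, and Theorem~\ref{thm:main} applies to
it directly. For any other valid pair, parts (b) and (c) follow from
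\eqref{eq:cap} and the definition of total variation, because $Uk$ and
$U^{-1}k$ are uniform when $U\sim\Haar_n$.
\end{remark}

\subsection{A Density for Products of Reflections}

Lemma~\ref{lem:reflection} also supplies the density that was originally
obtained by resolution of singularities. The uses of Young's inequality and of
self-adjointness in Steps~2 and~3 follow \citet{godavarti2026}.

\begin{proposition}[Reflections Satisfy the Group Hypothesis]
\label{prop:group}
Let $M_t=H(v_t)$, where $v_t\sim\nu$ and $c\sigma\le\nu\le c'\sigma$ with
$0<c\le c'<\infty$. Then Assumption~\ref{ass:group} holds. In particular, it
holds when $\nu$ has a smooth positive density.
\end{proposition}

\begin{proof}
Let $\mu$ be the law of $M_t$ and let $\mu_0$ be the law of a uniform
reflection, so that $c\mu_0\le\mu\le c'\mu_0$. Put $p=d/(d-1)$, and give the
component $\Omega_d=\{U\in O(d):\det U=(-1)^d\}$ its normalized Haar measure.

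\emph{Step 1: $\mu_0^{*d}$ has a density $h_0\in L^p(\Omega_d)$ that is
positive almost everywhere.}
Apply Gram--Schmidt to independent uniform vectors $v_1,\dots,v_d$. This gives
$v_j=Qu_j$, where $Q\in O(d)$ and $u_j$ lies in the hemisphere $e_j^\top u>0$ of
$S^{j-1}\subset\mathrm{span}(e_1,\dots,e_j)$. By rotation invariance,
$Q,u_1,\dots,u_d$ are independent, and $u_j$ is distributed as the first $j-1$
coordinates of a uniform point of $S^{d-1}$ followed by the length of the
remaining part. Polar coordinates in $\R^{d-j+1}$ show that $u_j$ has density
proportional to $(e_j^\top u)^{d-j}$ on its hemisphere. Moreover
\[
  H(v_d)\cdots H(v_1)=QWQ^\top,\qquad W=H(u_d)\cdots H(u_1),\qquad u_1=e_1 .
\]

For $j\ge2$ put $y_j=H(u_j)e_j$. Then $\|e_j-y_j\|=2e_j^\top u_j$ and
$u_j=(e_j-y_j)/\|e_j-y_j\|$. By Lemma~\ref{lem:reflection} in dimension $j$,
the density of $y_j$ on $S^{j-1}$ is
\[
  f_j(y)=\mathrm{const}\cdot\|e_j-y\|^{d-j}\,\|e_j-y\|^{2-j}.
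\]
It is positive almost everywhere, and it lies in $L^p$ because $p(j-2)<j-1$.

The map $(y_2,\dots,y_d)\mapsto W$ is injective: $We_d=y_d$ determines $u_d$,
after which we cancel $H(u_d)$ and repeat in dimension $d-1$. Run the same
procedure on a Haar matrix $U\in\Omega_d$. Then $y_d=Ue_d$ is uniform. Given
$y_d$, the matrix $H(u_d)U$ fixes $e_d$ and is Haar on $\Omega_{d-1}$, by right
invariance under $\SO(d-1)$. By induction, Haar measure corresponds to
independent uniform $y_2,\dots,y_d$. Hence $W$ has Haar density
$\prod_jf_j(y_j)$, which lies in $L^p$ and is positive almost everywhere.
Averaging over conjugation by $Q$ preserves both properties.

\emph{Step 2: the density condition.}
Since $d(1-1/p)=1$, Young's inequality on $O(d)$ shows that a convolution of
$d$ functions in $L^p$ is bounded. So $\mu_0^{*n}$ has a bounded density for
every $n\ge d^2$, and so does $\mu^{*n}\le(c')^n\mu_0^{*n}$. This gives
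condition~(ii).

\emph{Step 3: the gap.}
Choose $a>0$ such that $h_0\ge a$ on a set of measure at least $3/4$. For every
$g\in\SO(d)$ we then have
$\int_{\Omega_d}h_0(x)h_0(x^{-1}g)\,dx\ge a^2/2$. Thus $\mu^{*2d}$ dominates
$\frac12a^2c^{2d}$ times Haar measure on $\SO(d)$. Haar averaging annihilates
mean-zero functions, so on these
$\|\mathcal{T}^d\|\le1-\frac12a^2c^{2d}$. Finally, $P_2^{-1}=M_2M_1$ has the law
of $P_2$, so $\mathcal{T}$ is self-adjoint and
$\|\mathcal{T}\|=\|\mathcal{T}^d\|^{1/d}<1$. This gives condition~(i).
\end{proof}

\end{document}
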